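\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\DNF}{\ensuremath{\mathrm{DNF}}}
\newcommand{\OPT}{\ensuremath{\mathrm{OPT}}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\eps}{\varepsilon}

\title{Online Bin Covering: The Random Order Ratio of\\ Dual Next-Fit Is at Least $5/8$ and Is Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bin covering, items with sizes in $(0,1)$ are to be grouped into as many bins of total size at least one as possible. The online algorithm Dual Next-Fit has competitive ratio $\frac12$. Its random order ratio is the asymptotic ratio of its expected result to the optimum when an adversary chooses the items but their order is uniformly random. Christ, Favrholdt, and Larsen placed this ratio between $\frac12$ and $\frac45$. Fischer and R\"oglin showed that it is strictly larger than $\frac12$ and at most $\frac23$.

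We prove that the ratio is at least $\frac58$, with no further restriction on the items. We also prove that it can be computed to within any $\eps>0$ in time $2^{\mathrm{poly}(1/\eps)}$.
\end{abstract}

\section{Introduction}

Dual Next-Fit (\DNF)~\cite{AJKL} fills one bin at a time. It is $\frac12$-competitive, and no deterministic online algorithm for bin covering does better~\cite{CT}. Its worst-case sequences are carefully ordered, however, so it is natural to ask how much of the loss remains when the adversary controls only the item sizes. Kenyon's random order ratio~\cite{K} measures this.

Christ, Favrholdt, and Larsen~\cite{CFL} were the first to apply this measure to bin covering. They proved that the ratio is $\frac12$ for the Dual Harmonic algorithms and at most $\frac45$ for \DNF, and they conjectured that \DNF{} is strictly better than $\frac12$. Fischer and R\"oglin~\cite{FR16} lowered the upper bound to $\frac23$. For items drawn independently from a discrete distribution, they obtained a lower bound slightly above $\frac12$, and better bounds for special classes of distributions. They later proved the conjecture~\cite{FR18}; see also~\cite{F}. To our knowledge, the published lower bounds for unrestricted inputs all remain close to $\frac12$.

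We raise the lower bound to $\frac58$ (Theorem~\ref{thm:main}), which is three quarters of the way from $\frac12$ to $\frac23$. We do not find the exact ratio. We do show that it is determined to within $\eps$ by instances with $\mathrm{poly}(1/\eps)$ items, so it can be computed to any precision (Theorem~\ref{thm:compute}).

The idea behind the lower bound is that the bins of an optimal solution compete. A large item is likely to be wasted if the small items around it fail to make up what it lacks. What it lacks, though, is supplied in its own optimal bin, and those items help to complete other large items. For any two bins, the help given in the two directions cannot both be small. This leads to a weighted form of Landau's inequalities for the scores in a tournament~\cite{La}. An argument in the style of the ballot theorem~\cite{T} turns scores into probabilities.

Some of our tools have been used for these problems before. The connection to renewal theory is from Csirik, Frenk, Galambos, and Rinnooy Kan~\cite{CFGK}. The reduction to perfectly packable inputs and the use of Lorden's inequality appear in~\cite{FR16}. Comparing a random order with independent samples by cutting it into blocks goes back to~\cite{CCRZ,FR16}.

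\subsection*{Bin Covering}

An input $I$ is a sequence of item sizes in $(0,1)$. A bin is \emph{covered} when its items have total size at least~$1$, and $\OPT(I)$ is the largest number of bins that can be covered. We call $I$ \emph{perfect} if it can be partitioned into bins of total size exactly~$1$, and we then fix such a partition.

\subsubsection*{The Dual Next-Fit algorithm}

\DNF{} adds items to its current bin until that bin is covered and then starts a new one. By the usual exchange argument, the number $\DNF(I)$ of bins it covers is the maximum number of disjoint blocks of consecutive items, each of total size at least~$1$. Hence, shrinking or deleting items never increases $\DNF(I)$. Cutting $I$ in two and running \DNF{} on each part gains nothing and loses at most one bin.

\section{Random Order Analysis}

With $\pi$ a uniformly random permutation, the \emph{random order ratio} is
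\[
\RR(\DNF)=\liminf_{\OPT(I)\to\infty}\frac{\E[\DNF(\pi(I))]}{\OPT(I)} .
\]

We write $t_+=\max\{t,0\}$, and $\avg_{[a,b]}f$ for the average of $f$ on $[a,b]$, read as $f(a)$ if $a=b$. We use Lorden's inequality~\cite{Lo}: when a sum of i.i.d.\ positive variables $X_i$ first reaches a given level, its expected overshoot is at most $\E[X_1^2]/\E[X_1]$.

Several inequalities in one variable are verified from tables by \emph{interpolation}. By this we mean that if $f''\le M$ on an interval of length $h$, then $f$ falls at most $Mh^2/8$ below the smaller of its two endpoint values, and symmetrically if $f''\ge -M$.

\subsection{Poisson arrivals}

Let $I$ be perfect, with $N$ bins. Let copies of each item arrive according to independent Poisson processes of rate $1/N$, and let $S_t$ be the total size that has arrived by time $t$. Then $\E S_t=t$. Define
\[
u(I)=\E\bigl[\min\{t: S_t\ge1\}\bigr]=\int_0^\infty\Pr[S_t<1]\,dt,
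\qquad u^*=\sup_{I\text{ perfect}}u(I).
\]
By Wald's identity, $u(I)$ is the expected load of a bin covered by \DNF, so $1\le u(I)\le2$.

\begin{lemma}\label{lem:poisson}
Every input $I$ satisfies $\E[\DNF(\pi(I))]\ge \OPT(I)/u^*-O(\OPT(I)^{3/4})$, with an absolute implied constant. Moreover, $\RR(\DNF)=1/u^*$.
\end{lemma}

\begin{proof}
By shrinking and deleting items, we may assume that $I$ is perfect, with $N=\OPT(I)\ge2$ bins. Number the items by nonincreasing size. Generate the order by giving the items independent uniform times in $[0,1]$, and cut $[0,1]$ into $K=\lceil N^{3/4}\rceil$ equal windows. Put $\lambda=-\ln(1-1/K)$ and $\eta=N^{-1/4}$.

Let $0=\Gamma_0<\Gamma_1<\cdots$ be the points of a Poisson process of rate one. Define
\[
j_i=\sum_{k\le i}\lceil(\Gamma_k-\Gamma_{k-1})/\lambda\rceil\le \Gamma_i/\lambda+i,
\qquad j_i'=\lceil(1+\eta)\Gamma_i/\lambda\rceil ,
\]
and discard indices that exceed the number of items. The $j_i$ are distributed as the indices of the items in one window. The $j'_i$ are distributed as the indices of the Poisson arrivals up to time $L=N\lambda/(1+\eta)$.

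The number of Poisson points in $(0,t]$, divided by $t$, is a reverse martingale with mean one. By the maximal inequality, $i/\Gamma_i\le\eta/\lambda$ holds for all $i$ except with probability $\lambda/\eta$. In that case $j_i\le j'_i$ for all $i$. If we order the two samples randomly and consistently, then \DNF{} does at least as well on the window as on the Poisson sample.

By Wald's identity, \DNF{} covers at least $L/u(I)-1$ bins of the Poisson sample in expectation. It never covers more than $S_L$ bins, and $\E S_L^2\le(L+1)^2$. By Cauchy--Schwarz,
\[
\E[\DNF(\pi(I))]\ge K\Bigl(L/u(I)-1-(L+1)\sqrt{\lambda/\eta}\Bigr)\ge N/u^*-O(N^{3/4}).
\]

Conversely, take $kL$ copies of a perfect input $I$, for integers $k$ and $L$, and use $kN$ windows. As $k\to\infty$, the content of a window converges in total variation to the Poisson sample up to time $L$, and its total size has a bounded second moment. Each cut costs at most one bin. Letting $L\to\infty$, the elementary renewal theorem gives $\RR(\DNF)\le1/u(I)$.
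\end{proof}

\subsection{Reaching a single level}

The next two lemmas concern a compound Poisson process $Z$ with jumps in $(0,y]$ and $\E Z_1=my$. Let $T=\min\{t:Z_t\ge y\}$.

\begin{lemma}\label{lem:ballot}
If $m>0$, then $\E[(1-s/T)_+]\le e^{-ms}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Mark each jump of size $x$ independently with probability $x/y$. The probability of no marked jump in $[0,s]$ is $e^{-ms}$. Now condition on $T$ and on the multiset $\{x_i\}$ of jumps strictly before $T$. The times of these jumps are independent and uniform on $[0,T]$, and $\sum x_i<y$. If $T>s$, the conditional probability of no marked jump in $[0,s]$ is therefore $\prod_i(1-\frac{s x_i}{Ty})\ge1-s/T$.
\end{proof}

We fix the constants
\[
C=1.18,\qquad \theta=0.24 .
\]
For $\tau>0$, let $p_\tau(t)=C/t^2$ for $t\ge\tau$, and extend $p_\tau$ to $[0,\tau]$ by its tangent at $\tau$. This function is convex and decreasing in $t$, and nonincreasing in $\tau$.

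\begin{lemma}\label{lem:level}
For $a>0$ and $b=a+m$,
\[
\int_0^\infty te^{-at}\Pr[Z_t<y]\,dt\;\le\;\avg_{[a,b]}p_{5b/6}\;\le\;\frac{1.21}{(a+m/2)^2}.
\]
\end{lemma}

\begin{proof}
Rescale time so that $a=1$. Call the middle expression $A(m)$, and put $w=m/b$. Integration gives
\[
b^2A(m)=
\begin{cases}
C/(1-w), & w\le\frac16,\\
C\,(0.864+1.728w+0.008/w), & w\ge\frac16.
\end{cases}
\]
The second inequality of the lemma says that $(1-w/2)^2b^2A(m)\le1.21$. For $w\le\frac14$, it follows from $b^2A(m)\le C/(1-w)$. For $w\ge\frac14$, it follows from $0.864(1-w/2)^2(1+2w)\le1$ and $0.008(1-w/2)^2/w\le0.0245$.

We turn to the first inequality. The integral is at most $1$, which settles $m\le0.18$. In general it equals $\E[g(T)/T]$, where
\[
g(t)=t\bigl(1-(1+t)e^{-t}\bigr),\qquad g(0)=g'(0)=0,\qquad g''(t)=t(3-t)e^{-t}.
\]
Suppose that a nonnegative measure $\kappa$ satisfies $g(t)\le\int(t-s)_+\,\kappa(ds)$ for all $t\ge0$. Then Lemma~\ref{lem:ballot} bounds the integral by $\hat\kappa(m)=\int e^{-ms}\kappa(ds)$.

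\textbf{Case $m\ge0.45$:} Let $\kappa$ have density $(g'')_+$. Then $b^2\hat\kappa(m)=1+2w+(5-2w)e^{-3b}$. The last term is at most $0.057$, whereas
\[
b^2A(m)-1-2w=0.01952+0.03904w+0.00944/w>0.057 .
\]

\textbf{Case $0.18\le m\le0.45$:} Let $\kappa$ have density $g''$ on $[0,\frac54]$ and an atom of mass $0.361$ at $\frac54$. Then $\int(t-s)_+\kappa(ds)$ equals $g$ up to $\frac54$ and continues as a line of slope $1.1640\ldots$. At $t=4.5$ this line exceeds $g$ by more than $0.002$, and $g'(4.5)=1.1638\ldots$. The line therefore lies above $g$ on $[3,\infty)$, where $g$ is concave, and hence also on $[\frac54,3]$, where $g$ is convex. To four decimals, we have
\[
\begin{array}{c|ccccccc}
m&0.18&0.20&0.25&0.30&0.35&0.40&0.45\\\hline
\hat\kappa(m)&.9978&.9811&.9409&.9026&.8662&.8315&.7985\\
A(m)&1&.9833&.9437&.9059&.8694&.8343&.8004
\end{array}
\]
Since $\hat\kappa$ is convex and $A''\le3$, interpolation loses less than $0.001$. Thus $\hat\kappa\le A$ on the whole range.
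\end{proof}

\subsection{Leaders and pieces}

Fix a perfect input $I$. We identify its $N$ bins with subintervals of $[0,1]$ of length $1/N$, and regard every point of a subinterval as a copy of that bin. Masses of sets of bins and integrals over bins refer to Lebesgue measure. For a bin $B$ with largest items $x_1\ge x_2$, call the other items its \emph{remainder}, and let $\rho(B)=1-x_1-x_2$. There are three types of bins:
\begin{itemize}
\item Type 1: $x_1\ge\frac12$.
\item Type 2: $x_1<\frac12$ and $\rho(B)<\frac19$. Here $x_1>\frac49$ and $x_2>\frac7{18}$.
\item Type 3: $x_1<\frac12$ and $\rho(B)\ge\frac19$.
\end{itemize}
In a bin of type 1 or 2, the item $x_1$ is the \emph{leader}, and $D(B)=1-x_1<\frac59$ is its \emph{deficit}. All other items, including all items in bins of type~3, are \emph{pieces}. Pieces have size at most $\frac12$.

Let $q$ be the mass of the bins of type~3, and let $\ell=1-q$. If $\ell=0$, all items are smaller than $\frac12$ and $u(I)\le\frac32$. We therefore assume that $\ell>0$. Integrals over $B$ range over types 1 and 2, and $\int_2$ ranges over type 2 only. Put
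\[
v=\int 2D(B)\,dB\le\tfrac{10}9\ell,\qquad Q=2q+v,\qquad r=\ell+\tfrac Q2=1+\tfrac v2,\qquad \xi=\frac{Q}{2r},
\]
\[
\beta=\ell+\tfrac32Q=r(1+2\xi),\qquad \tau=\tfrac56\bigl(\ell+\tfrac9{10}Q\bigr)\le\tfrac53,\qquad p=p_\tau,\qquad P=(p-\theta)_+ .
\]

Let $Z_t$ be the total size of the pieces that have arrived by time $t$, so that $\E Z_1=Q/2$. Define
\[
F_j(y)=\int_0^\infty\frac{t^{j-1}}{(j-1)!}\,e^{-\ell t}\Pr[Z_t<y]\,dt .
\]
Leaders arrive at rate $\ell$, and any three of them cover a bin. Splitting according to the number of leaders that have arrived gives
\begin{equation}\label{eq:split}
u(I)=F_1(1)+\int F_2(D(B))\,dB+\iint F_3(D(B)+D(B')-1)\,dB\,dB' .
\end{equation}
We begin with the first term. Clearly $F_1(1)\le1/\ell$. When the pieces have a large volume, we need more.

\begin{lemma}\label{lem:noleader}
If $\xi\ge0.13$, then $F_1(1)+C/\beta\le(2.114-0.212\xi)/r$.
\end{lemma}

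\begin{proof}
Double all sizes and rescale time, so that $Z$ has a jump measure $\nu$ on $(0,1]$ with $\int x\,d\nu=1$. Let $T$ be the time at which it reaches $2$, and let $z=\ell/Q=(1-\xi)/(2\xi)$. Then $F_1(1)=(1-\E e^{-zT})/\ell$. Since $\ell=r(1-\xi)$, the claim is that
\[
\E e^{-zT}\ge f(\xi):=1-(1-\xi)\Bigl(2.114-0.212\xi-\frac{C}{1+2\xi}\Bigr).
\]

Put $b=\ln(1+z)$, $\psi=\int(e^{bx}-1)\,d\nu$, and $\psi'=\int xe^{bx}d\nu$. Let $\tilde\E$ refer to the process with jump measure $e^{bx}\nu(dx)$, and let $Y$ have distribution $xe^{bx}\nu(dx)/\psi'$. A change of measure, Jensen's inequality, and Wald's identity give
\[
-\ln\E e^{-zT}=-\ln\tilde\E e^{-bZ_T+(\psi-z)T}
\le\tilde\E[Z_T]\Bigl(b+\frac{z-\psi}{\psi'}\Bigr)=\tilde\E[Z_T]\,\bigl(b+\E j(Y)\bigr),
\]
where $j(x)=ze^{-bx}-\int_0^be^{-sx}ds$. On $[0,1]$ we have $j''(x)\ge b^2e^{-bx}(z-\int_0^be^{b-s}ds)=0$. Also, $j(0)=z-b$ and $j(1)=0$, so $j(x)\le(z-b)(1-x)$. Lorden's inequality gives $\tilde\E Z_T\le2+\E Y$. Hence
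\begin{equation}\label{eq:lorden}
-\ln\E e^{-zT}\le\max_{0\le y\le1}(2+y)\bigl(z-(z-b)y\bigr)\le2z+\frac{(2b-z)_+^2}{4(z-b)} .
\end{equation}

\textbf{Case $\xi\ge0.41$:} Here $4b\ge3z$, so the maximum is attained at $y=1$, and $\E e^{-zT}\ge(2\xi/(1+\xi))^3$. After clearing denominators, it suffices that
\[
-0.066+0.818\xi-0.574\xi^2-2.29\xi^3+2.744\xi^4-0.424\xi^5\ge0 .
\]
All coefficients of this polynomial in the Bernstein basis are positive, both on $[0.41,0.7]$ and on $[0.7,1]$.

\textbf{Case $0.13\le\xi\le0.41$:} The function $z-b$ increases with $z$. The function $2b-z$ is at most $0.387$ and decreases for $z\ge1$. On consecutive intervals of $\xi$, starting from $0.13$, this gives the following upper bounds $c$ on the last term of~\eqref{eq:lorden}.
\[
\begin{array}{c|cccccccc}
\text{right endpoint}&.16&.19&.22&.25&.29&.33&.37&.41\\\hline
c&0&.006&.024&.048&.083&.119&.160&.211\\
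\text{gap}&.0016&.0010&.0008&.0008&.0015&.0037&.0051&.0026
\end{array}
\]
The gap is a lower bound on $e^{1-c-1/\xi}-f(\xi)$ at both endpoints of the interval. This difference has second derivative at most $6$. Interpolation thus loses at most $0.0007$ on the first four intervals and at most $0.0012$ on the others. Since $2z=1/\xi-1$, the claim follows.
\end{proof}

\subsection{A tournament among the bins}

Each bin $B$ of type 1 or 2 has a \emph{main player}, which has level $D(B)$ and owns all pieces of $B$. A bin of type~2 also has an \emph{extra player}, which has level $\rho(B)$ and owns the remainder. Thus, the level of a player is the total size of what it owns.

If player $i$ has level $y_i\le\frac49$, its \emph{blockers} are all pieces of $I$ of size at least $y_i$. Players of higher level have no blockers. Let $a_i$ be $\ell$ plus the arrival rate of the blockers of $i$, and let $m_iy_i$ be the expected size of the other pieces arriving per unit of time. Set
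\[
A(B)=\avg_{[a_i,a_i+m_i]}p\ \text{ for the main player $i$ of $B$},\qquad
R(B)=a_i+\tfrac{m_i}2\ \text{ for its extra player $i$}.
\]

\begin{lemma}\label{lem:tournament}
With $X=0.59\,qv/(1+1.58q+1.29v)^3$,
\[
\int A(B)\,dB+\int_2P(R(B))\,dB\le\frac vQ\int_\ell^\beta p(t)\,dt+\frac C\beta+\theta q-0.5843+X .
\]
\end{lemma}

\begin{proof}
Give main player $i$ a random \emph{score}, uniform on $[a_i,a_i+m_i]$, and give the extra player of $B$ the score $R(B)$. All scores are at least $\ell$. For $t\ge\ell$, let $\Phi(t)$ be the integral of $\E(t-\text{score})_+$ over all players. We first bound $\Phi(t)$.

Let $w_i$ be the probability that the score of $i$ is below $t$, and let $n=\int w_i\,di$. For extra players, $w_i\in\{0,1\}$. Say that a piece of size $x$ \emph{gives} player $i$ the amount $w_i$ if it is a blocker of $i$, and $w_i^2x/(2y_i)$ otherwise. For either kind of player, $\E(t-\text{score})_+=w_i(t-a_i)-w_i^2m_i/2$. Hence
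\begin{equation}\label{eq:phi}
\Phi(t)=(t-\ell)n-(\text{the total given by all pieces to all players}).
\end{equation}

\textbf{Bins of types 1 and 2:} Consider players $i$ and $j$ from two bins. The pieces owned by each give the other a combined amount of at least $w_iw_j$. This is clear if either owns a blocker of the other, and otherwise the amount is
\begin{equation}\label{eq:amgm}
\frac{w_i^2y_j}{2y_i}+\frac{w_j^2y_i}{2y_j}\ge w_iw_j .
\end{equation}
Remainders have two owners, so we must avoid using an amount twice. We apply this observation to every pair of players, with the following changes when $i$ is the extra player of $B$ and $j$ is the main player of $B'$.
\begin{itemize}
\item If $y_j\le\frac7{18}$, then $B'$ has type~1, and the item $x_2$ of $B$ is a blocker of $j$. That item alone pays for the pair of main players. This leaves the remainder of $B$ for the pair $i,j$.
\item If $y_j>\frac7{18}$, we pay for the pair $i,j$ using only amounts given to $i$. If $B'$ has type~1, its pieces give $i$ at least $w_i$, since $y_j>2y_i$. If $B'$ has type~2, its item $x_2$ does so. This leaves its remainder for the pair of extra players.
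\end{itemize}
Integrating over pairs of bins, the pieces from these two types give at least $n^2/2$ in total.

\textbf{Bins of type 3:} Let $s>0$ and $0\le\lambda\le\frac32$. According to whether such a bin has zero, one, two, or more items of size at least $s$, we find
\begin{equation}\label{eq:three}
\sum_{x\in B}\min\Bigl\{1,\frac xs\Bigr\}\ge\min\Bigl\{\frac1s,\ 1+\frac1{2s},\ 2+\frac1{9s},\ 3\Bigr\}\ge2\lambda-\lambda^2s .
\end{equation}
The last step is the inequality of arithmetic and geometric means. Taking $s=2y_i/w_i$ shows that the bin gives every main player at least $2\lambda w_i-2\lambda^2y_i$.

For the main player of a bin of type~2, the amount is exactly $w_i^2/(2y_i)$, and $2y_i\ge1$. When $\lambda\ge1$, this exceeds the preceding bound by $(2\lambda y_i-w_i)^2/(2y_i)\ge(\lambda-1)^2$. An extra player has $2y_i<\frac29$, so it receives at least $\frac52w_i$ by the first inequality of~\eqref{eq:three}. We can therefore credit it with $2\lambda w_i$ at a loss of at most $(2\lambda-\frac52-(\lambda-1)^2)_+$. This loss is zero for $\lambda\le1.29$ and never exceeds $\frac14$.

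The bins of type~2 have mass at most $v$. From~\eqref{eq:phi}, we obtain
\[
\Phi(t)\le(t-\ell-2q\lambda)n-\frac{n^2}2+\lambda^2qv+\frac{qv}4\mathbf 1_{\lambda>1.29}.
\]
Maximize over $n$ and choose $\lambda=\min\{(t-\ell)/Q,\frac32\}$. The result is
\[
\Phi(t)\le\frac vQ\cdot\frac{(t-\ell)^2}2+\frac{2q}Q\cdot\frac{(t-\beta)_+^2}2+\frac{qv}4\mathbf 1_{t>\ell+1.29Q}.
\]

The function $P$ is convex and vanishes from $\sqrt{C/\theta}>\tau$ onwards, so $P(s)=\int(t-s)_+P''(dt)$. We integrate the last inequality against the measure $P''$. The integral of $\E P(\text{score})$ over all players is then at most
\[
\frac vQ\int_\ell^\infty P+\frac{2q}Q\int_\beta^\infty P+X .
\]
Moreover,
\[
\int_\ell^\infty P=\int_\ell^\beta p+\frac C\beta+\theta\ell-2\sqrt{C\theta},
\qquad
\int_\beta^\infty P\le\frac C\beta+\theta\beta-2\sqrt{C\theta}.
\]
Finally, $A(B)\le\theta+\E P(\text{score})$ for the main player of $B$, and the main players have mass $\ell$. The terms linear in $\theta$ add up to $\theta(2+q)$, and $2\theta-2\sqrt{C\theta}<-0.5843$.
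\end{proof}

\subsection{Leaders smaller than one half}

The last term of~\eqref{eq:split} arises because a leader of type~2 and another leader may fail to cover a bin. We pay for this in two ways. If the remainder is large enough for the failure to be likely, then the extra player takes up part of the bound in Lemma~\ref{lem:tournament}. If it is not, then the item $x_2$ is almost a blocker, which reduces the middle term of~\eqref{eq:split}. Define
\begin{align*}
H(s)&=\tfrac58(0.9v-0.8s)_+^2+\tfrac1{40}(v-2s)_+^2,\\
E_0(v)&=0.245\cdot\tfrac{81}{160}v^2+0.505\bigl(H(0.522)-H(0.614)\bigr),\\
E_1(v)&=0.49\,H(0.289)+0.26\,H(0.47).
\end{align*}

\begin{lemma}\label{lem:leaders}
Let $0\le\omega\le\min\{1,(1.85-2.46v-2.07q)_+\}$. The last two terms of~\eqref{eq:split} sum to at most
\[
\int A(B)\,dB+\int_2P(R(B))\,dB+(1-\omega)E_0(v)+\omega E_1(v).
\]
\end{lemma}

\begin{proof}
Order the bins of types 1 and 2 by nondecreasing deficit, breaking ties by position in $[0,1]$. Call $B'$ a \emph{partner} of $B$ if it precedes $B$ and $D(B)+D(B')>1$. In that case $B$ has type~2 and $D(B')>\frac49$. Let $\mu(B)$ be the mass of the partners of $B$.

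\textbf{The cost of two leaders:} Let $B$ have type~2. A piece of size $x$ contributes at least $\min\{1,x/(2\rho(B))\}$, times its rate, to $R(B)$. Counting partners and bins of type~3 gives $R(B)\ge1+\mu(B)$. Counting all pieces gives $R(B)\ge\ell+Q\ge\tau$.

We have $F_j(y)=\Lambda^{*j}([0,y))$ for the measure $\Lambda=\int_0^\infty e^{-\ell t}\Pr[Z_t\in\cdot\,]\,dt$. If three nonnegative numbers have sum below $y$, so do any two of them. Two applications of Cauchy--Schwarz (the Loomis--Whitney inequality) thus give $F_3\le F_2^{3/2}$. By Lemma~\ref{lem:level},
\[
F_3(\rho(B))\le\zeta(B):=1.331/R(B)^3 .
\]
For a partner $B'$ of $B$, we have $D(B)+D(B')-1\le1-2x_1\le\rho(B)$. The last term of~\eqref{eq:split} is therefore at most $\int_2 2\mu\zeta\,dB$.

\textbf{Almost blockers:} Put $\sigma=0.245(1+\omega)$. If $\omega>0$, call a bin of type~2 \emph{active} when $\zeta<\sigma/2$. If $\omega=0$, no bin is active. Fix a bin $B'$ with deficit $y$. Let $\mathcal A$ be the set of active bins having $B'$ as a partner, and let $\Delta$ be its mass. We claim that
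\begin{equation}\label{eq:almost}
F_2(y)\le A(B')-\sigma\Delta+2\int_{\mathcal A}\zeta(B)\,dB .
\end{equation}
If $y\le\frac49$, then $\mathcal A$ is empty, and the main player of $B'$ has $a_i+m_i\ge\ell+Q$. The claim then follows from Lemma~\ref{lem:level}.

Let $y>\frac49$, so that $A(B')=\avg_{[\ell,\ell+m]}p$ with $m=Q/(2y)\le\frac98Q$. Let $k$ be the rate of pieces of size at least $y$, and write their contribution to $m$ as $k+k'$, where $0\le k'\le k$. In a bin of $\mathcal A$, all pieces are smaller than $y$ and their total size is at least $y$. Hence $m\ge k+k'+\Delta$.

Split $F_2(y)$ according to whether the item $x_2$ of some bin $B\in\mathcal A$ has arrived. Since $y-x_2\le\rho(B)$, a union bound over these arrivals shows that they contribute at most $2\int_{\mathcal A}\zeta$. To the rest we apply Lemma~\ref{lem:level} with $a=\ell+\Delta+k$. The corresponding $b$ satisfies $b\ge\ell+m-k'$. It also satisfies $b\ge\ell+\frac9{10}Q$, because $y<\frac59$, so $p_{5b/6}\le p$. As $p$ is decreasing and convex, the rest is at most
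\[
\avg_{[\ell+\Delta+k',\,\ell+m-k']}p\;\le\;\avg_{[\ell+\Delta,\,\ell+m]}p .
\]
The right side is convex in $\Delta\in[0,m]$. Bounding it by its chord gives the upper bound
\[
A(B')-\Delta\int_0^1s\,|p'(\ell+sm)|\,ds .
\]
Now $|p'(t)|=2C/\max\{t,\tau\}^3$, $\tau\le\ell+\frac34Q$, and $\int_0^12s\max\{\frac98s,\frac34\}\,ds=\frac{31}{36}$. By Jensen's inequality and the tangent to $C/t^3$ at $t=\frac32$, the last integral is at least
\[
\frac{C}{(\ell+\frac{31}{36}Q)^3}\ge\frac{16C}{27}\Bigl(1-\frac{13}{18}q-\frac{31}{36}v\Bigr).
\]
When $\omega>0$, this is at least $\sigma$. This proves~\eqref{eq:almost}.

\textbf{The net cost of a bin:} Integrate~\eqref{eq:almost} over $B'$. Beyond the two integrals in the statement, an inactive bin of type~2 now costs $2\mu\zeta-P(R)$, and an active one costs $4\mu\zeta-\sigma\mu-P(R)$. Here $P(R)=\phi(\zeta)_+$ for the concave function $\phi(\zeta)=\frac{C}{1.21}\zeta^{2/3}-\theta$, and
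\[
\phi(0.1225)>0,\qquad\phi(0.245)>0.49\cdot0.289 .
\]
For $\zeta\le0.1225$, the cost is at most $0.245(1-\omega)\mu$. For larger $\zeta$, it is convex on either side of $\sigma/2$, and $\zeta\le1.331/(1+\mu)^3$. The cost is thus at most the largest of
\[
0.245(1-\omega)\mu,\qquad \sigma\mu-0.49\cdot0.289\,\omega,\qquad
\frac{1.482}{(1+\mu)^2}-\frac{2.662}{(1+\mu)^3}+0.24 .
\]
The third expression is concave on $[0,1]$. Its tangents at $\mu=0.48$ and $\mu=0.81$ show that it is at most $0.75\mu-0.264$ and at most $0.245\mu+0.046$ there. All three expressions are consequently bounded by $(1-\omega)h_0(\mu)+\omega h_1(\mu)$, where
\begin{align*}
h_0(\mu)&=0.245\mu+0.505\bigl((\mu-0.522)_+-(\mu-0.614)_+\bigr),\\
h_1(\mu)&=0.49(\mu-0.289)_++0.26(\mu-0.47)_+ .
\end{align*}

\textbf{Summing the costs:} If $B'$ is a partner of $B$, then $4D(B)D(B')\ge\frac{80}{81}$. Hence $\int_2\mu\le\frac{81}{160}v^2$.

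Next, $\mu$ is nondecreasing along our order. Suppose that $\mu(B)>s$, write $2D(B)=1+\delta$ with $0\le\delta\le\frac19$, and let $J$ be the mass of the bins after $B$. These bins and the partners of $B$ give $(1+\delta)J+(1-\delta)s\le v$. The mass of $\{B:\mu(B)>s\}$ is therefore at most $\max\{0,\,v-s,\,0.9v-0.8s\}=-H'(s)$. Integrating over $s$ gives $\int_2h_0(\mu)\le E_0(v)$ and $\int_2h_1(\mu)\le E_1(v)$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:main}
For every input $I$ with item sizes in $(0,1)$,
\[
\E[\DNF(\pi(I))]\ge\tfrac58\OPT(I)-O\bigl(\OPT(I)^{3/4}\bigr).
\]
In particular, $\RR(\DNF)\ge\frac58$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:poisson}, it suffices to prove $u=u(I)\le1.6$ for perfect $I$. Write $E_\omega=(1-\omega)E_0(v)+\omega E_1(v)$. Equation~\eqref{eq:split} and Lemmas~\ref{lem:tournament} and~\ref{lem:leaders} give
\begin{equation}\label{eq:total}
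u\le F_1(1)+\frac C\beta+\frac vQ\int_\ell^\beta p+0.24q-0.5843+X+E_\omega .
\end{equation}
We first bound $X$. Put $k=0.59v/(1+1.29v)^3$ and $c=4.74/(1+1.29v)$. For every $j\ge0$, we have $X\le kq/(1+cq)\le jq+(\sqrt k-\sqrt j)_+^2/c$. It follows that $X\le0.068q$ always, and that
\begin{equation}\label{eq:X}
X\le
\begin{cases}
0.03q+0.0015,& v\le0.2,\\
0.04q+0.0015,& v\le0.7,\\
0.06q,& v\ge0.7.
\end{cases}
\end{equation}

\textbf{Case $\xi\le0.13$:} Here $Q\le0.2989\ell$, so we may take $\omega=1$, and $E_1(v)\le0.0005$. Also, $3C/\beta\ge2.444(1+q)$. Using $F_1(1)\le1/\ell$ and $p(t)\le C/t^2$, the first three terms of~\eqref{eq:total} are at most
\[
2.18+\frac q\ell\Bigl(2.18-\frac{3C}\beta\Bigr)\le2.18-0.264q-2.444q^2 .
\]
Thus $u\le1.5962+0.044q-2.444q^2<1.6$.

From now on, let $\xi\ge0.13$. Then $\ell\le\tau=r(5+4\xi)/6$, and integration gives
\[
\frac{r^2}Q\int_\ell^\beta p=\frac{0.59\,(1+348\xi+1488\xi^2+1808\xi^3)}{\xi(5+4\xi)^3(1+2\xi)}\le1.71-0.72\xi .
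\]
Indeed, the inequality is equivalent to
\[
-0.59+8.43\xi-27.42\xi^2-26.32\xi^3+325.44\xi^4-172.8\xi^5-92.16\xi^6\ge0,
\]
and the Bernstein coefficients of this polynomial on $[0.13,1]$ exceed $0.07$, $0.4$, $0.3$, $3$, $20$, $49$, and $14$, respectively. We insert this bound and Lemma~\ref{lem:noleader} into~\eqref{eq:total}, and substitute $\xi=(q+v/2)/r$ and $v=2r-2$. This yields
\begin{equation}\label{eq:final}
u\le U-Wq+X+E_\omega,
\end{equation}
where $U$ and $W$ depend only on $v$:
\[
U=\frac{3.882}r-\frac{0.328}{r^2}-\frac{1.44}{r^3}-0.5843,
\qquad
W=\frac{1.652}{r^2}-\frac{1.44}{r^3}-0.24 .
\]

\textbf{Case $v\le0.2$:} Take $\omega=0$. Since $E_0\le0.005$, we get $u\le U-(W-0.03)q+0.0065$, which is linear in $q$. For $q=0$, we use that $U$ is increasing on this range, so $U\le1.5919$. For $q=1$, we use $U-W=3.882/r-1.98/r^2-0.3443\le1.5585$. In both cases the bound is below $1.6$.

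\textbf{Case $0.2\le v\le0.7$:} Take the largest $\omega$ allowed by Lemma~\ref{lem:leaders}. It reaches zero at $q_0=(1.85-2.46v)/2.07$. By~\eqref{eq:X} and~\eqref{eq:final},
\[
u\le\Omega(q,v)+0.0015,\qquad\text{where }\ \Omega(q,v)=U-(W-0.04)q+E_\omega .
\]
On this range, $W\ge0.04$ and $E_0\ge E_1$. Thus, as a function of $q$, $\Omega$ is convex on $[0,q_0]$ and nonincreasing afterwards. It is enough to consider $q=0$ and $q=q_0$. Rounded up, the values are as follows.
\[
\begin{array}{c|cc@{\qquad\qquad}c|cc}
v&\Omega(0,v)&\Omega(q_0,v)&v&\Omega(0,v)&\Omega(q_0,v)\\\hline
0.20&1.5919&1.5946&0.50&1.5957&1.5935\\
0.25&1.5959&1.5953&0.55&1.5955&1.5934\\
0.30&1.5970&1.5957&0.60&1.5954&1.5934\\
0.35&1.5966&1.5957&0.65&1.5949&1.5931\\
0.40&1.5967&1.5953&0.70&1.5938&1.5924\\
0.45&1.5962&1.5945&&&
\end{array}
\]
With derivatives taken in $v$, we have $U''\ge-1.6$, $W''\le0$, $W'\ge-0.1$, and $(E_0-E_1)'\ge-0.1$ on this range, and $E_0$ and $E_1$ are convex. Both tabulated functions therefore have second derivative at least $-3$. The first has one corner, where $\omega$ drops below $1$, and this corner is convex. Interpolation adds less than $0.001$, so $u\le1.5970+0.001+0.0015<1.6$.

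\textbf{Case $0.7\le v\le\frac{10}9$:} Take $\omega=0$. Here $W\ge0.06$, so $u\le U+E_0$. At $v=0.7$, $0.8$, $0.9$, $1$, and $\frac{10}9$, this function is at most $1.595$, $1.589$, $1.582$, $1.577$, and $1.572$, respectively. Its second derivative is at least $-1.6$, so interpolation adds less than $0.003$.
\end{proof}

Since Dual Harmonic has random order ratio $\frac12$~\cite{CFL}, this measure favors \DNF{} by a factor of at least $\frac54$, however many size classes Dual Harmonic uses.

\section{Computing the Random Order Ratio}

The supremum defining $u^*$ ranges over inputs with arbitrarily many bins, items per bin, and scales of item sizes. Rounding the sizes does not reduce it to a finite problem, since arbitrarily small changes can decide whether a bin is covered. Instead, we reduce the number of items.

\begin{lemma}\label{lem:small}
For every $0<\eps<\frac12$ and every perfect input $I$, there is a perfect input $I'$ with at most $\mathrm{poly}(1/\eps)$ items and $u(I')\ge u(I)-O(\eps)$.
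\end{lemma}

\begin{proof}
Let $I$ have $N$ bins, and put $K=\lceil\eps^{-2}\rceil$.

\textbf{Merging items:} If $I$ has at most $KN$ items, let $I_1=I$. Otherwise, let $h_0$ be the size of the $KN$-th largest item, and call the items after it in sorted order \emph{tiny}. Let $MN$ be their total size, and put $h=\max\{h_0,M/K\}\le1/K$. In each bin, greedily merge the tiny items into items with sizes in $[h,2h)$ and at most one smaller item. The result $I_1$ is perfect and has at most $(2K+1)N$ items.

Couple the processes $S$ of $I$ and $S'$ of $I_1$ so that they share the arrivals of the items that are not tiny and are otherwise independent. Then $S'-S$ is a martingale whose variance grows at rate at most $3hM\le3Kh^2$. Let $T'$ be the time at which $S'$ reaches $1$. Since $\E T'\le2$, optional stopping gives $\E|S'_{T'}-S_{T'}|\le h\sqrt{6K}$.

With its jumps truncated at $h$, the process $S$ still grows at a mean rate of at least $Kh_0+M\ge Kh$. By Wald's identity, it gains any given amount $\delta$ in expected time at most $(\delta+h)/(Kh)$. Hence
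\[
u(I)\le u(I_1)+(\sqrt{6K}+1)/K=u(I_1)+O(\eps).
\]

\textbf{Deleting bins:} Delete the bins with more than $k=\lceil(2K+1)/\eps\rceil$ items, obtaining $I_2$. This removes at most a fraction $\eps$ of the bins, so the remaining arrival rates grow by a factor of at most $1/(1-\eps)$. Thus $u(I_2)\ge(1-\eps)u(I_1)$.

\textbf{Sampling bins:} Let $I'$ consist of $N'=\lceil k^2/\eps^4\rceil$ bins drawn independently and uniformly from $I_2$. Give each bin $k$ slots, some of which may be empty. The arrivals for $I'$ can be generated by choosing a uniformly random bin and slot at rate $k$. Until one of the $N'$ bins is chosen a second time, these arrivals, averaged over $I'$, can be coupled to agree with those for $I_2$. A repetition occurs by time $t$ with probability at most $k^2t^2/N'$.

For any perfect input, $\Pr[S_t<1]\le\E e^{1-S_t}\le e^{1-t/2}$. Splitting the integral defining $u$ at $t=1/\eps$, we obtain $\E u(I')\ge u(I_2)-O(\eps)$. Some outcome $I'$ therefore has the required properties.
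\end{proof}

\begin{theorem}\label{thm:compute}
There is a deterministic algorithm that, given $\eps>0$, computes $\RR(\DNF)$ with additive error at most $\eps$ in time $2^{\mathrm{poly}(1/\eps)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:poisson}, it suffices to approximate $u^*\in[1,2]$ within $O(\eps)$. By Lemma~\ref{lem:small}, we need only consider perfect inputs with $n\le\mathrm{poly}(1/\eps)$ items. Let such an input have $N$ bins, and let $X_1,X_2,\ldots$ be independent, uniformly chosen items from it. Then
\[
u(I)=\frac Nn\sum_{j\ge0}\Pr[X_1+\dots+X_j<1].
\]
The $j$-th probability is at most $e(1-\frac1{2n})^j$. Truncating the sum at some $j_0=\mathrm{poly}(1/\eps)$ thus loses at most $\eps$.

For given $n$ and $N$, the truncated sum depends only on which multisets of at most $j_0$ items have total size below $1$. This information, the equations saying that each bin has total size~$1$, and the requirement that sizes lie in $(0,1)$ form a feasible system of strict and weak linear inequalities. It has $n$ variables and integer coefficients bounded by $j_0$. Such a system has a rational solution whose encoding length is polynomial in $n$ and $\log j_0$, regardless of the number of inequalities.

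The algorithm enumerates all perfect inputs within these bounds on $n$ and on the encoding length, evaluates the truncated sum for each, and takes the maximum. The result lies between $u^*-O(\eps)$ and $u^*$, and the running time is $2^{\mathrm{poly}(1/\eps)}$.
\end{proof}

\section{Concluding Remarks}

A random order improves the asymptotic guarantee of \DNF{} from $\frac12$ to at least $\frac58$, whatever the item sizes are. The exact ratio remains open. Theorem~\ref{thm:compute} determines it to any precision in principle, but the algorithm is far too slow to improve the numerical bounds.

We do not expect $\frac58$ to be tight. Lemma~\ref{lem:level} must allow for pieces that fall just short of a deficit. A bin with such a piece also contains a remainder, and that remainder helps to complete leaders with smaller deficits. We have charged for this through extra players only in bins of type~2. Doing so for all bins seems the most promising route to a better bound.

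\end{document}
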